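\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\Vs}{V_{\mathrm{sat}}}
\newcommand{\Ve}{V_{\mathrm{eff}}}
\newcommand{\bs}{\hat\beta_{\mathrm{sat}}}
\newcommand{\bi}{\hat\beta_{\mathrm{ir}}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cU}{\mathcal U}
\newcommand{\dto}{\overset{d}{\to}}

\title{Improving on Efficient Estimators of the LATE\\
under Covariate-Adaptive Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns estimation of the local average treatment effect (LATE) in experiments with covariate-adaptive randomization and imperfect compliance. \cite{BG} showed that the fully saturated instrumental variable estimator is asymptotically $N(0,\Vs)$, and later work lowered the variance to the semiparametric efficiency bound $\Ve$. We show that this is not the best possible first-order behavior.

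Under the assumptions of Bugni and Gao, we construct an estimator whose absolute error is asymptotically stochastically no larger than that of an efficient estimator, along every local sequence of distributions. Under a condition on the support of the compliers' data, its limit distribution is explicit and has mean square $(\Ve+V_*)/2$, where $V_*/\Ve$ can be arbitrarily close to zero. We give a necessary and sufficient condition for any such improvement to exist: in essence, some noncompliers must be recognizable from their data. When the outcomes of these noncompliers are ordered relative to the rest, we prove a matching bound for all estimators that are never worse than an efficient one. We also provide uniformly valid confidence intervals whose average length can approach half of the efficient length.
\end{abstract}

\noindent KEYWORDS: Covariate-adaptive randomization, imperfect compliance, efficiency bound, moment inequalities, stochastic dominance.

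\noindent JEL classification codes: C13, C14, C26

\section{Introduction}

This paper asks how precisely the local average treatment effect (LATE) of \cite{IA} can be estimated in a randomized controlled trial (RCT) with covariate-adaptive randomization (CAR). Our starting point is the main theorem of \citet[Theorem 3.1]{BG}. For every CAR mechanism whose assigned fractions converge within strata, it states that the fully saturated (SAT) instrumental variable (IV) estimator of the LATE $\beta$ satisfies
\begin{equation}\label{eq:BG}
\sqrt n(\bs-\beta)\dto N(0,\Vs).
\end{equation}
\cite{JLTZ} brought in the baseline covariates. They derived the semiparametric efficiency bound $\Ve\le \Vs$ and attained it by regression adjustment under further regularity conditions. To our knowledge, $N(0,\Ve)$ is the best limit that has been obtained for this problem with validity against local perturbations.

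These estimators leave one implication of the model unused: the distribution of the compliers' data is identified, and it must be nonnegative. In Section \ref{sec:IR}, we use this fact to build an estimator $\bi$ that is the larger, or the smaller, of two SAT estimators with modified outcomes. Our main result, Theorem \ref{thm:main}, shows that $\bi$ is asymptotically at least as concentrated around the LATE as $\bs$, uniformly over distributions. It is also at least as concentrated as an efficient estimator along all local sequences. Under a support condition, the limit in \eqref{eq:BG} is replaced, up to sign, by
\[
\sqrt{V_*}\,N_0+\sqrt{\Ve-V_*}\,\max(N_1,0),
\]
where $N_0,N_1$ are independent standard normal and $V_*\le\Ve$ is defined in \eqref{eq:Vstar}. Unlike the gain of Hodges' estimator, this gain is not paid for at nearby distributions.

Section \ref{sec:bounds} contains two converse results. The first characterizes the distributions at which an improvement of this kind is possible. They lie on the boundary of the model: some always takers or never takers must have values of the outcome, decision, and covariates that compliers do not have. This occurs, for example, when take-up follows a threshold rule in the untreated outcome. At every other distribution, no improvement is possible. The second result shows that, under an ordering condition, the limit above is the best one available.

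Several lines of earlier work are close to ours. The inequalities that we use are due to \cite{BP} and \cite{IR}, and \cite{Kit} showed that they exhaust the implications of the model. \cite{IR} and \cite{CSTT} imposed them in estimation. The latter report finite-sample gains, but their estimator is asymptotically equivalent to the IV estimator under their conditions. \cite{HL} and \cite{PKM} drop covariate groups that appear to have no compliers, which can cause bias when those groups do have a few. The attainability of $\Ve$ with second moments alone, which our theorem includes, parallels a result of \cite{Rafi} under perfect compliance.

The gain from a \emph{given} inequality is also well understood. See \cite{Kelly} and \cite{RS} for stochastic dominance in normal models, a criterion studied by \cite{Hwang}, and see \cite{MS} for moment models. Our confidence interval is the one of \cite{Cox}, applied to an inequality that we learn from the data. \cite{CS} relate efficiency gains to local overidentification in general models. Our contributions are the selection of one inequality from infinitely many with no loss of uniformity under CAR, the exact condition for a gain in the LATE model, and the matching bound.

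Section \ref{sec:setup} states the assumptions. Sections \ref{sec:IR} and \ref{sec:bounds} present the results, Section \ref{sec:example} works out an example, and Section \ref{sec:concl} concludes. The proofs are in the appendix.

\section{Setup and notation}\label{sec:setup}

Participant $i=1,\dots,n$ is described by $W_i=(Y_i(1),Y_i(0),D_i(1),D_i(0),Z_i)$. Here $Y_i(d)\in\mathbb R$ are potential outcomes, $D_i(a)\in\{0,1\}$ are potential decisions, and $Z_i\in\mathbb R^k$ are baseline covariates. The stratum is $S_i=S(Z_i)$, where $S$ takes values in a fixed finite set. Given the assignment $A_i\in\{0,1\}$, we observe $A_i$ and $X_i=X_i(A_i)$, where
\[
X(a)\equiv(Y(D(a)),\,D(a),\,Z).
\]
For a distribution $Q$ of $W$, let $C=\{D(1)>D(0)\}$ be the event of being a complier, and let
\[
\gamma\equiv Q(C),\qquad p(s)\equiv Q(S=s),\qquad \beta\equiv E[Y(1)-Y(0)\mid C].
\]
To obtain uniform results, we let the distribution $Q_n$ vary with $n$. Its parameters carry a subscript $n$.

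\begin{assumption}\label{as:1}
$W_1,\dots,W_n$ are i.i.d.\ with distribution $Q_n$, where
(a) $Y(0)^2$ and $Y(1)^2$ are uniformly integrable along $(Q_n)$,
(b) $\inf_n p_n(s)>0$ for every $s$,
(c) $Q_n(D(1)\ge D(0))=1$, and
(d) $\inf_n\gamma_n>0$.
\end{assumption}

Write $W^{(n)}$, $A^{(n)}$, and $S^{(n)}$ for the vectors of all $n$ participants. The assignment mechanism is the conditional distribution of $A^{(n)}$ given $S^{(n)}$. It does not depend on $Q_n$.

\begin{assumption}\label{as:2}
(a) $W^{(n)}\perp A^{(n)}\mid S^{(n)}$.
(b) For every $s$, the fraction of stratum $s$ assigned to treatment converges in probability to a known target $\pi_1(s)\in(0,1)$. We set $\pi_0=1-\pi_1$.
\end{assumption}

For $Q_n=Q$, these are the assumptions behind \eqref{eq:BG}, except that we do not require compliers in every stratum. They cover simple random sampling, stratified block randomization, and the minimization methods discussed by \cite{BG}. Whenever we refer to a fixed $Q$, the constant sequence is taken to satisfy both assumptions.

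We next express the relevant variances in a common form. Let $P_a$ be the distribution of $X(a)$, let $P_{a,s}$ be its distribution given $S=s$, and let $L^2=L^2(P_0+P_1)$. We write $x=(y,d,z)$, use $y$ and $d$ also for the coordinate functions, and regard $\pi_a$ as a function of $z$. For $f,h\in L^2$, define $\Delta f=P_1f-P_0f$, $\Delta_sf=P_{1,s}f-P_{0,s}f$, and
\begin{equation}\label{eq:ip}
\langle f,h\rangle\equiv\sum_s p(s)\Big[\sum_{a=0,1}\frac{\mathrm{Cov}_{P_{a,s}}(f,h)}{\pi_a(s)}+(\Delta_sf-\Delta f)(\Delta_sh-\Delta h)\Big],
\end{equation}
with $\|f\|^2=\langle f,f\rangle$. This seminorm is bounded by a multiple of the $L^2$ norm. Let $\hat\Delta f$ be the sample version of $\sum_sp(s)\Delta_sf$, formed from stratum frequencies and from means within the groups $\{A_i=a,S_i=s\}$. Then
\[
\beta=\Delta y/\Delta d,\qquad \gamma=\Delta d,\qquad \bs=\hat\Delta y/\hat\Delta d .
\]
Put $r=y-\beta d$, so that $\Delta r=0$. The letter $g$ always denotes an element of $L^2$ that depends on $z$ alone, so that $\Delta g=0$. Then
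\[
\Vs=\|r\|^2/\gamma^2,\qquad \Ve=\min_g\|r-g\|^2/\gamma^2 .
\]
Let $\bar P=\pi_0P_1+\pi_1P_0$, which is a probability measure. By Lemma \ref{lem:geom}, the minimum is attained at $g^*=E_{\bar P}[r\mid z]$. We write $e=r-g^*$. Evaluating $\|e\|^2$ gives the bound of \citet[Theorem 4.1]{JLTZ}:
\[
\Ve=\frac1{\gamma^2}E\Big[\sum_{a}\frac{\mathrm{Var}(r(X(a))\mid Z)}{\pi_a}+E[r(X(1))-r(X(0))\mid Z]^2\Big].
\]

We now turn to the inequalities. Since $X(1)=X(0)$ for noncompliers, the measure $\nu\equiv(2d-1)(P_1-P_0)$ satisfies
\[
\nu(B)=Q(C,\,X(1)\in B)+Q(C,\,X(0)\in B)\ge0 .
\]
Let $\mathcal K=\{\phi\in L^2:(2d-1)\phi\ge0\}$. Subtracting $\phi\in\mathcal K$ from the outcome lowers treated outcomes and raises untreated ones, and
\begin{equation}\label{eq:ineq}
\Delta\phi=\int|\phi|\,d\nu\ge0 .
\end{equation}
We call $\phi\in\mathcal K$ \emph{binding} if $\Delta\phi=0$. Equivalently, $\phi$ vanishes $\bar P$-a.e.\ outside
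\[
R\equiv\{x:\ (d\nu/d\bar P)(x)=0\}.
\]
A participant with $X_i\in R$ can be recognized as a noncomplier. Define
\begin{equation}\label{eq:Vstar}
V_\pm\equiv\inf\{\|r-g\mp\phi\|^2/\gamma^2:\ g,\ \phi\text{ binding}\},\qquad V_*\equiv\min(V_+,V_-).
\end{equation}
Clearly $V_*\le\Ve\le\Vs$.

Finally, let $\Psi(t,V)$ be the probability that a $N(0,V)$ variable lies in $[-t,t]$.

\begin{definition}
A sequence $(Q_n)$ is \emph{local to $Q$} if it satisfies Assumptions \ref{as:1} and \ref{as:2} and the total variation distance between $P_{a,n}$ and $P_a$ is $O(n^{-1/2})$ for $a=0,1$. It is \emph{support-preserving} if also $\nu_n\ll\nu$. An estimator $T_n$ is \emph{safe at $Q$} if, for every sequence local to $Q$ and every $t>0$,
\[
\liminf_{n\to\infty} \Pr\nolimits_{Q_n}(\sqrt n|T_n-\beta_n|\le t)\ \ge\ \Psi(t,\Ve(Q)).
\]
\end{definition}

By integration over $t$, a safe estimator has no larger local asymptotic risk than an efficient one, for every bounded loss that is nondecreasing in the absolute error.

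\section{``Inequality-restricted'' (IR) IV estimation}\label{sec:IR}

By \eqref{eq:ineq}, the SAT estimator with outcome $y-g-\phi$ estimates a lower bound on the LATE for every $\phi\in\mathcal K$. If $\phi$ is binding, it estimates the LATE itself, possibly with a much smaller variance. We choose $\phi$ on a small part of the sample and use the resulting estimate only as a bound.

Fix $\kappa\in(0,1)$ and let $m=\lceil n^\kappa\rceil$. Let $L=L_n\to\infty$ be integers with $L=n^{o(1)}$. Define $\Delta_\tr$ and $\langle\cdot,\cdot\rangle_\tr$ by two substitutions: $P_{a,s}$ becomes the empirical distribution of the first $m$ participants with $(A_i,S_i)=(a,s)$, and $p(s)$ becomes the frequency of $s$ among $S_1,\dots,S_m$. Let $\beta_\tr=\Delta_\tr y/\Delta_\tr d$. The estimator is computed as follows.

\begin{enumerate}
\item Partition $[-L,L)^{1+k}$ into half-open cubes of side $1/L$. A \emph{cell} $B$ consists of the points $x$ with $(y,z)$ in a given cube and with a given value of $d$. Its enlargement $B^+$ uses the concentric closed cube of side $3/L$. Let $\hat R$ be the union of the cells with
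\[
\Delta_\tr\big((2d-1)1_{B^+}\big)\le m^{-1/4}.
\]
\item Let $\cV_0$ be the set of functions of $z$ that are bounded by $L$, constant on the cubes of the analogous partition of $[-L,L)^k$, and zero elsewhere. Let $\cV_\pm$ be the set of functions $g\pm\phi$, where $g\in\cV_0$ and $\phi\in\mathcal K$ is bounded by $L$, constant on cells, and zero outside $\hat R$.
\item Let $v_0$, $v_+$, and $v_-$ minimize $\|y-\beta_\tr d-v\|_\tr^2$ over $\cV_0$, $\cV_+$, and $\cV_-$. These are convex quadratic programs, and any measurable choice of minimizers will do. Let $\sigma=+1$ if the minimum over $\cV_+$ is at most that over $\cV_-$, and $\sigma=-1$ otherwise. Set $v_1=v_\sigma$.
\item On the full sample, compute the SAT estimators $\hat\beta_j=\hat\Delta(y-v_j)/\hat\Delta d$ for $j=0,1$. Set
\begin{equation}\label{eq:IR}
\bi\equiv\begin{cases}\max(\hat\beta_0,\hat\beta_1)&\text{if }\sigma=+1,\\ \min(\hat\beta_0,\hat\beta_1)&\text{if }\sigma=-1.\end{cases}
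\end{equation}
\end{enumerate}
If a group has fewer than $m$ members or a denominator vanishes, all estimators are set to zero. This event has vanishing probability.

The guarantees against a loss of precision need no further assumption. To obtain the exact limit, we need $\hat R$ to recover $R$. Let $F$ be the closed support of $\nu$.

\begin{assumption}\label{as:3}
(a) $\bar P(R\cap F)=0$. (b) $m^{1/4}\min\{\nu(B^+):B\text{ is a cell that meets }F\}\to\infty$.
\end{assumption}

Part (a) says that recognizable noncompliers lie outside the compliers' support. Part (b) holds for any given $Q$ if $L$ grows slowly enough. It holds for every $L=n^{o(1)}$ if balls of small radius $\delta$ centered in $F$ have $\nu$-measure at least a fixed power of $\delta$. Both parts hold when the data take finitely many values.

\begin{theorem}[IR main result]\label{thm:main}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and let $t>0$.
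\begin{enumerate}
\item[(a)] Along every sequence $(Q_n)$,
\[
\liminf_{n\to\infty}\big[\Pr(\sqrt n|\bi-\beta_n|\le t)-\Psi(t,\Vs(Q_n))\big]\ge0 .
\]
With $\bs$ in place of $\bi$, the difference in brackets tends to zero.
\item[(b)] $\bi$ is safe at every $Q$.
\item[(c)] Let $Q$ satisfy Assumption \ref{as:3}. Under $Q$, and along every support-preserving sequence local to $Q$,
\begin{equation}\label{eq:limit}
\sigma\sqrt n(\bi-\beta_n)\dto\sqrt{V_*}\,N_0+\sqrt{\Ve-V_*}\,\max(N_1,0),
\end{equation}
where $N_0,N_1$ are independent standard normal and the variances are those of $Q$. In particular,
\begin{equation}\label{eq:mix}
\Pr(\sqrt n|\bi-\beta_n|\le t)\to\tfrac12\Psi(t,\Ve)+\tfrac12\Psi(t,V_*).
\end{equation}
\end{enumerate}
\end{theorem}

We make three comments on this result. First, the limit in \eqref{eq:limit} has mean square $(\Ve+V_*)/2$. If $V_*<\Ve$, then \eqref{eq:mix} exceeds the efficient value $\Psi(t,\Ve)$ at every $t>0$. As in \eqref{eq:BG}, the assignment mechanism enters only through its targets.

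Second, there is no conflict with the efficiency bound, which applies to regular estimators. When $V_*<\Ve$, the limit of $\bi$ has nonzero mean, and it changes along sequences that move compliers into $R$. Part (b) shows that it never becomes less concentrated than $N(0,\Ve)$.

Third, parts (a) and (b) do not require $\hat R$ to be correct. If $\hat R$ contains compliers, the bound estimated by $\hat\beta_1$ is slack, but it is still a bound. This is why \eqref{eq:IR} takes a maximum or a minimum rather than switching to $\hat\beta_1$.

We now turn to inference. Let $\hat V_j$ be the full-sample analogue of $\|y-\bs d-v_j\|^2/\gamma^2$, and let $q$ be the $(1-\alpha/2)$-quantile of $N(0,1)$. If $\sigma=+1$, define
\[
I_n\equiv\Big[\max_{j=0,1}\big(\hat\beta_j-q(\hat V_j/n)^{1/2}\big),\ \max_{j=0,1}\big(\hat\beta_j+q(\hat V_j/n)^{1/2}\big)\Big].
\]
If $\sigma=-1$, replace both maxima by minima. This is the construction of \cite{Cox}. The associated test rejects $H_0:\beta=\beta_0$ when $\beta_0\notin I_n$.

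\begin{theorem}[IR confidence interval]\label{thm:CI}
Let Assumptions \ref{as:1} and \ref{as:2} hold. Suppose that $\liminf_n E_{Q_n}[1_C\mathrm{Var}(Y(d)\mid C,Z)]>0$ for $d=0$ or for $d=1$.
\begin{enumerate}
\item[(a)] We have $\liminf_n\Pr(\beta_n\in I_n)\ge1-\alpha$ and $\sqrt n|I_n|\le2q\sqrt{\Vs(Q_n)}+o_p(1)$. Along sequences local to $Q$, the last bound holds with $\Ve(Q)$ in place of $\Vs(Q_n)$.
\item[(b)] In the setting of Theorem \ref{thm:main}(c), $\Pr(\beta_n\in I_n)\to1-\alpha$. Moreover, $\sqrt n|I_n|$ converges in distribution to a variable with values in $[2q\sqrt{V_*},2q\sqrt{\Ve}]$ and mean $q(\sqrt{\Ve}+\sqrt{V_*})$.
\end{enumerate}
\end{theorem}

\section{Limits to further improvement}\label{sec:bounds}

This section considers arbitrary estimators, which need not be regular or have a limit distribution. The first result shows that $V_*<\Ve$ is exactly the condition under which efficient estimators can be safely improved.

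\begin{theorem}[Existence of a gain]\label{thm:iff}
Fix $Q$ with $\Ve>0$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] Some estimator $T_n$ that is safe at $Q$ has $\limsup_n\Pr_Q(\sqrt n|T_n-\beta|\le t)>\Psi(t,\Ve)$ for some $t>0$.
\item[(ii)] $V_*<\Ve$.
\item[(iii)] $\bar P(R\cap\{e\ne0\})>0$.
\end{enumerate}
If they hold, there is an estimator that is safe at every distribution and satisfies \eqref{eq:mix} under $Q$. If they fail, every estimator that is safe at $Q$ satisfies $\sqrt n(T_n-\beta)=\sqrt n\,\hat\Delta e/\gamma+o_p(1)$ under $Q$.
\end{theorem}

If the outcome is continuously distributed given $(d,z)$ under $\bar P$, then (iii) reduces to $\bar P(R)>0$. The theorem does not use Assumption \ref{as:3}, because the estimator that it provides is tailored to $Q$. That assumption serves only to learn $R$ from the data. The last claim is in the spirit of the uniqueness theorem of \cite{Hajek}.

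The second result concerns the size of the gain. Let $c(z)=E_{\bar P}[r\mid z,\,x\notin R]$, with $c(z)=g^*(z)$ where $\bar P(R\mid z)=1$. We call $Q$ \emph{ordered} if, for some $\varsigma\in\{-1,+1\}$,
\begin{equation}\label{eq:order}
\varsigma(2d-1)(r-g^*)\ge0\quad\text{and}\quad \varsigma(2d-1)(r-c)\ge0\qquad\bar P\text{-a.e.\ on }R .
\end{equation}
For $\varsigma=+1$, this describes positive selection. Recognizable always takers have residual outcomes above the two conditional means, and recognizable never takers have residual outcomes below them. If there are no always takers, the first inequality implies the second.

\begin{theorem}[Optimality]\label{thm:opt}
Let $Q$ be ordered. Then
\begin{equation}\label{eq:closed}
V_*=\frac1{\gamma^2}\int_{R^c}\frac{(r-c)^2}{\pi_0\pi_1}\,d\bar P .
\end{equation}
If $V_*>0$ and $T_n$ is safe at $Q$, then for every $t>0$,
\[
\inf_{(Q_n)}\ \liminf_{n\to\infty}\Pr\nolimits_{Q_n}(\sqrt n|T_n-\beta_n|\le t)\ \le\ \tfrac12\Psi(t,\Ve)+\tfrac12\Psi(t,V_*),
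\]
where the infimum is over support-preserving sequences local to $Q$.
\end{theorem}

Under Assumption \ref{as:3}, $\bi$ attains this bound along every such sequence and at all $t$ simultaneously. The key step in the proof is a rigidity property. In the limit, a safe estimator can depart from the efficient one in only one direction (Lemmas \ref{lem:rigid} and \ref{lem:oneside}).

The scope of the theorem has two limits. We do not claim that $\bi$ is optimal when \eqref{eq:order} fails, since corrections in both directions may then be combined. Also, the bound concerns safe estimators, and not the larger class that dominates in mean squared error alone.

\section{An illustration}\label{sec:example}

Consider one stratum and no covariates. Let $U$ be uniform on $[0,1]$, and let
\[
Y(d)=U+\beta d,\qquad D(a)=1\{U>u_a\},\qquad 0\le u_1\le\tfrac12\le u_0\le1,
\]
with $\gamma=u_0-u_1>0$. The researcher knows none of this structure. Here $r(X(a))=U$, $g^*=1/2$, and $c=(u_0+u_1)/2$. Up to null sets, $R=\{r\notin[u_1,u_0]\}$. Assumption \ref{as:3} and \eqref{eq:order} hold, and
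\[
\Vs=\Ve=\frac1{12\pi_0\pi_1\gamma^2},\qquad V_*=\gamma^3\,\Ve .
\]
Thus $\bs$ is already semiparametrically efficient. Nevertheless, the IR procedures improve on it by the ratios in Table \ref{tab}.

\begin{table}[ht]\centering
\begin{tabular}{lccccc}\hline\hline
& Formula & $\gamma=0.7$ & $\gamma=0.5$ & $\gamma=0.3$ & $\gamma\to0$\\\hline
Mean squared error & $(1+\gamma^3)/2$ & 0.67 & 0.56 & 0.51 & 0.50\\
Mean interval length & $(1+\gamma^{3/2})/2$ & 0.79 & 0.68 & 0.58 & 0.50\\\hline\hline
\end{tabular}
\caption{\small IR relative to SAT, computed from the limit distributions.}\label{tab}
\end{table}

In contrast, outcomes in the simulation designs of \cite{BG} are normal within each type and stratum. There $\bar P(R)=0$, and Theorem \ref{thm:iff} rules out any safe first-order gain.

\section{Conclusions}\label{sec:concl}

Efficient estimators of the LATE under CAR can be improved at no first-order cost exactly when $V_*<\Ve$. Under a support condition, the IR estimator finds such an improvement from the data, and under ordered selection it finds the largest one. Our results are asymptotic. We have not studied the choice of $m$ and $L$ in finite samples, and the best safe estimator without the ordering condition remains to be determined.

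\appendix
\section{Appendix}

\subsection{Additional notation}

We write $\Delta_n$, $\langle\cdot,\cdot\rangle_n$, and $r_n$ for the objects associated with $Q_n$, and $G_nf=\sqrt n(\hat\Delta f-\Delta_nf)$. The standard normal distribution function is $\Phi$, and $u^+=\max(u,0)$. Let $n(s)$ be the size of stratum $s$ and $n_a(s)$ the size of group $(a,s)$. Our assumptions give $n_a(s)/n-p_n(s)\pi_a(s)=o_p(1)$.

Given $(A^{(n)},S^{(n)})$, the $X_i$ are independent with distributions $P_{A_i,S_i}$. Following \cite{BCS}, we may therefore suppose that the $i$th member of group $(a,s)$ has data $X_{a,s,i}$. Here the sequences $(X_{a,s,i})_{i\ge1}$ are i.i.d.\ from $P_{a,s}$, and they are independent of each other and of $(A^{(n)},S^{(n)})$. Let $\mathcal T_n$ be the $\sigma$-field generated by $S_i$ and $X_{a,s,i}$ for $i\le m$. Steps 1--3 of the procedure are $\mathcal T_n$-measurable.

Let $b_1,\dots,b_J$ be nonrandom functions bounded by one, with $J=n^{o(1)}$. We take this list to include the indicators of the cells, the indicators of the cubes in $z$, and the functions $(2d-1)1_{B^+}$. Let $\cU=\{\sum_jc_jb_j:\max_j|c_j|\le L\}$, so that $\cV_0\subset\cV_\pm\subset\cU$.

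\subsection{Auxiliary results}

Assumptions \ref{as:1} and \ref{as:2} are in force throughout.

\begin{lemma}\label{lem:unif}
(a) $\max_j|\Delta_\tr b_j-\Delta_nb_j|=o_p(m^{-1/4})$.

(b) Uniformly in $v,v'\in\cU$,
\[
\langle y-\beta_\tr d-v,\ y-\beta_\tr d-v'\rangle_\tr=\langle r_n-v,\ r_n-v'\rangle_n+o_p(1).
\]
The same holds for the full-sample analogue, with $\bs$ in place of $\beta_\tr$.

(c) If $(Q_n)$ is local to $Q$, then $\gamma_n\to\gamma$ and $\langle r_n-v,r_n-v'\rangle_n-\langle r-v,r-v'\rangle\to0$ uniformly in $v,v'\in\cU$.
\end{lemma}

\begin{proof}
For $f,h\in\{y,d,b_1,\dots,b_J\}$, both $\Delta f$ and $\langle f,h\rangle$ are fixed polynomials in the bounded quantities $p(s)$, $P_{a,s}f$, $P_{a,s}h$, and $P_{a,s}(fh)$. Except for $P_{a,s}(y^2)$, each of these is estimated with root mean squared error $O(m^{-1/2})$, uniformly in $f$ and $h$. The largest error is thus $O_p(J^2m^{-1/2})$, which gives (a). Also, $\beta_\tr-\beta_n=O_p(m^{-1/2})$ by Assumption \ref{as:1}(d). The error in $P_{a,s}(y^2)$ is $o_p(1)$ by the weak law for uniformly integrable arrays.

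Now expand the form in (b) bilinearly. The coefficient of $\langle y,y\rangle$ is one, and the absolute values of the other coefficients sum to $O_p(L^2J^2)$. The total error is $o_p(1)+O_p(L^2J^4m^{-1/2})=o_p(1)$. The full-sample case is identical.

For (c), the Cauchy--Schwarz inequality gives $|(P_{a,n}-P_a)(yb)|=O(n^{-1/4})$ uniformly in $|b|\le1$. The second moments of $y$ within strata converge by uniform integrability. The same expansion then has error $o(1)+O(L^2J^2n^{-1/4})$.
\end{proof}

\begin{lemma}\label{lem:clt}
For $j=0,1$, let $f_j=\rho_{n,j}-v_{n,j}$. Suppose that $\rho_{n,j}$ is nonrandom with uniformly integrable square under $P_{0,n}$ and $P_{1,n}$, and that $v_{n,j}\in\cU$ is $\mathcal T_n$-measurable. Let $\Sigma_n=(\langle f_i,f_j\rangle_n)_{i,j}$. If $\omega_n$ is $\mathcal T_n$-measurable and $(\Sigma_n,\omega_n)\dto(\Sigma,\omega)$, then
\[
(G_nf_0,G_nf_1,\Sigma_n,\omega_n)\dto(\xi_0,\xi_1,\Sigma,\omega),\qquad (\xi_0,\xi_1)\mid(\Sigma,\omega)\sim N(0,\Sigma).
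\]
\end{lemma}

\begin{proof}
We drop the subscript $n$ from population quantities. When all groups are nonempty,
\begin{equation}\label{eq:G}
G_nf=\sum_{a,s}(2a-1)\frac{n(s)}{n_a(s)}\,\frac1{\sqrt n}\sum_{i\le n_a(s)}\big(f(X_{a,s,i})-P_{a,s}f\big)+\frac1{\sqrt n}\sum_{i\le n}(\Delta_{S_i}f-\Delta f).
\end{equation}
We make three changes to this expression for $f=f_j$.

First, we delete the terms with $i\le m$. By linearity in $f$, they contribute $O_p(LJ\sqrt{m/n})=o_p(1)$.

Second, we replace the upper limit $n_a(s)$ by $\lfloor np(s)\pi_a(s)\rfloor$. For each $\delta>0$, the two limits differ by at most $\delta n$ with probability tending to one. Given $\mathcal T_n$, the remaining summands are i.i.d.\ with mean zero and variance at most $\|f\|^2/p(s)=O_p(1)$. Kolmogorov's maximal inequality, followed by $\delta\downarrow0$, shows that the change is $o_p(1)$.

Third, we replace $n(s)/n_a(s)$ by $1/\pi_a(s)$. This is an $o_p(1)$ change, since the normalized sums are $O_p(1)$.

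Given $\mathcal T_n$, the resulting vector is a sum of independent centered terms with covariance $\Sigma_n+o_p(1)$. For any fixed $M$, the Lindeberg condition holds uniformly over the choices of $v_{n,j}\in\cU$ with $\|f_j\|\le M$. Indeed, the stratum terms are $O(n^{-1/2})$, we have $|v_{n,j}|\le LJ=o(\sqrt n)$, and $\rho_{n,j}^2$ is uniformly integrable. Hence the conditional characteristic function at $\lambda$ equals $\exp(-\lambda'\Sigma_n\lambda/2)+o_p(1)$. Multiplying by a bounded continuous function of $(\Sigma_n,\omega_n)$ and taking expectations gives the claim.
\end{proof}

The next lemma is essentially known. Part (a) is a version of the dominance results of \cite{Kelly} and \cite{RS}, and part (b) is a version of \citet[Theorem 1]{Cox}. We include short proofs.

\begin{lemma}\label{lem:gauss}
Let $(\xi_0,\xi_1)$ be a centered normal vector, and let $h\in[0,\infty]$ and $t>0$.

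(a) If $\mathrm{Cov}(\xi_0,\xi_1)\ge\mathrm{Var}(\xi_1)$, then $\Pr(|\max(\xi_0,\xi_1-h)|<t)\ge\Pr(|\xi_0|<t)$.

(b) If both variances are one and the covariance is nonnegative, then $\Pr(|\max(\xi_0,\xi_1-h)|\le t)\ge\Psi(t,1)$, with equality at $h=0$.
\end{lemma}

\begin{proof}
We may take $h<\infty$. For (a), let $U=\xi_0-\xi_1$. The claim is trivial if $U=0$ a.s. Otherwise $\xi_0=\lambda U+\zeta$, where $\zeta$ is centered normal and independent of $U$, and $\lambda=1+\mathrm{Cov}(\xi_1,U)/\mathrm{Var}(U)\ge1$. Then
\[
\max(\xi_0,\xi_1-h)=\zeta+\big[\lambda U+(-U-h)^+\big].
\]
The bracket is at most $|\lambda U|$ in absolute value. Since $\Pr(|\zeta+u|<t)$ is nonincreasing in $|u|$, (a) follows.

For (b), the left side minus $\Psi(t,1)$ equals
\[
\Pr(\xi_0<-t,\ \xi_1\ge h-t)-\Pr(\xi_0\le t,\ \xi_1>t+h).
\]
Since $(-\xi_1,-\xi_0)$ has the distribution of $(\xi_0,\xi_1)$, the first term is $\Pr(\xi_0\le t-h,\ \xi_1>t)$. Condition on $\xi_1-\xi_0$, which is independent of the centered normal variable $(\xi_0+\xi_1)/2$. The two events require this variable to lie in intervals of the same length, centered at $t-h/2$ and $t+h/2$. The first center is at least as close to zero, and the two coincide if $h=0$.
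\end{proof}

\begin{lemma}\label{lem:rigid}
Let $(\delta,\xi)$ be real random variables with $\xi\sim N(0,1)$ under $\mathbb P_0$, and let $d\mathbb P_\theta=\exp(\theta\xi-\theta^2/2)\,d\mathbb P_0$. If $\mathbb P_\theta(|\delta-\theta|\le t)\ge\Psi(t,1)$ for all $\theta\ge0$ and $t>0$, then $\delta\ge\xi$ a.s.
\end{lemma}

\begin{proof}
By continuity of $\Psi$, the hypothesis also holds for the event $|\delta-\theta|<t$. Fix $t>0$, and define $u\in(-\infty,\infty]$ by
\[
\Phi(u)=\inf_{\theta\ge0}\mathbb P_\theta(\delta>\theta-t).
\]
For $\theta\ge0$ we have $\mathbb P_{\theta+2t}(\delta>\theta+t)\ge\Phi(u)$. The Neyman--Pearson lemma gives $\mathbb P_\theta(\delta>\theta+t)\ge\Phi(u-2t)$. Therefore $\mathbb P_\theta(\delta>\theta-t)\ge\Psi(t,1)+\Phi(u-2t)$, and taking the infimum over $\theta$ yields
\[
\Phi(u)-\Phi(u-2t)\ge\Phi(t)-\Phi(-t).
\]
The left side is uniquely maximized at $u=t$, so $u=t$.

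Thus, for every real $x$ and every $\theta>x^+$, we have $\mathbb P_\theta(\delta\le x)\le\Phi(x-\theta)=\mathbb P_\theta(\xi\le x)$. It follows that
\[
\mathbb E_0\big[\exp(\theta(\xi-x))1\{\delta\le x\}\big]\le\mathbb E_0\big[\exp(\theta(\xi-x))1\{\xi\le x\}\big]\le1 .
\]
Letting $\theta\to\infty$ gives $\mathbb P_0(\delta\le x<\xi)=0$. A union over rational $x$ completes the proof.
\end{proof}

In the remaining lemmas, $Q$ is fixed. We call $f\in L^2$ \emph{centered} if $E_{\bar P}[f\mid z]=0$, and we set $\Pi=P_1/\pi_1+P_0/\pi_0=\bar P/(\pi_0\pi_1)$. If $f$ is centered and $\tau_f=E[f(X(1))-f(X(0))\mid Z]$, then
\begin{equation}\label{eq:cent}
E[f(X(a))\mid Z]=(2a-1)\pi_a\tau_f,\qquad a=0,1 .
\end{equation}

\begin{lemma}\label{lem:geom}
(a) If $f$ is centered and $\Delta f=0$, then $\langle f,h\rangle=\int fh\,d\Pi$ for all $h\in L^2$.

(b) $\gamma^2\Ve=\|e\|^2=\langle e,r\rangle$. Moreover, $V_\pm<\Ve$ if and only if $\pm(2d-1)e>0$ on a subset of $R$ of positive $\bar P$-measure.

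(c) The function $e_\circ=(r-c)1_{R^c}$ is centered, $\Delta e_\circ=0$, and $\langle e_\circ,r\rangle=\langle e_\circ,e\rangle=\|e_\circ\|^2$. If $Q$ is ordered, then $\gamma^2V_*=\|e_\circ\|^2$.
\end{lemma}

\begin{proof}
(a) By \eqref{eq:cent}, $P_{a,s}f=(2a-1)\pi_a(s)\Delta_sf$. The products of means inside the covariances in \eqref{eq:ip} therefore sum to $-\sum_sp(s)\Delta_sf\,\Delta_sh$. Since $\Delta f=0$, this cancels the last term of \eqref{eq:ip}.

(b) Part (a) applies to $e$ and gives $\langle e,g\rangle=0$ for every $g$. This proves the first claim. It also gives
\[
\|r-g\mp\phi\|^2=\|e\|^2\mp2\int e\phi\,d\Pi+\|g-g^*\pm\phi\|^2 .
\]
Since $\phi$ can be scaled down, $V_\pm<\Ve$ if and only if $\pm\int e\phi\,d\Pi>0$ for some binding $\phi$. The binding functions are the elements of $\mathcal K$ that vanish a.e.\ outside $R$, so the second claim follows.

(c) By the definition of $c$ and Jensen's inequality, $e_\circ$ is centered and in $L^2$. Since $\nu(R)=0$, compliers have $e_\circ(X(a))=r(X(a))-c(Z)$ for both $a$. Hence $\Delta e_\circ=\Delta r=0$. By (a), $e_\circ$ is orthogonal to every $g$ and to every binding $\phi$. It is also orthogonal to $r-e_\circ$, because $e_\circ(r-e_\circ)=e_\circ c$. This gives the stated identities, and the Cauchy--Schwarz inequality gives $\gamma^2V_*\ge\|e_\circ\|^2$.

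If $Q$ is ordered, take $g=c\,1\{|c|\le M\}$ and $\phi=\varsigma(r-c)1_R1\{|c|\le M\}$. Then $\phi$ is binding, and $g+\varsigma\phi=(r-e_\circ)1\{|c|\le M\}\to r-e_\circ$ in $L^2$ as $M\to\infty$. This gives the reverse inequality.
\end{proof}

\begin{lemma}\label{lem:path}
Let $f$ be centered, with $\Delta f=0$, $\|f\|=1$, and $(2d-1)f\ge0$ $\bar P$-a.e.\ on $R$. For every $\theta\ge0$, there is a sequence $(Q_{n,\theta})$ local to $Q$ with the following properties.

(a) Under $Q$, the log-likelihood ratio of the observed data is $\theta G_nf-\theta^2/2+o_p(1)$.

(b) $\sqrt n(\beta(Q_{n,\theta})-\beta)\to\theta\langle f,r\rangle/\gamma$.

(c) If $f=0$ on $R$, the sequence is support-preserving.
\end{lemma}

\begin{proof}
\underline{Step 1: Truncation.} Let $w=d\nu/d\bar P$, and let $H_j=\{|f|\le j\}\setminus\{0<w<1/j\}$. Write $f^+$ and $f^-$ for the positive and negative parts of $f$. Put $a_j^\pm=E_{\bar P}[f^\pm1_{H_j}\mid z]$ and, with $0/0=0$,
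\[
f_j=1_{H_j}\Big(\frac{\min(a_j^+,a_j^-)}{a_j^+}f^+-\frac{\min(a_j^+,a_j^-)}{a_j^-}f^-\Big).
\]
Then $f_j$ is centered, $|f_j|\le\min(|f|,j)$, and $f_jf\ge0$. Since $f$ is centered, $a_j^+$ and $a_j^-$ increase to the same limit. By dominated convergence, $f_j\to f$ in $L^2$.

\underline{Step 2: Construction.} Take $j=\lceil n^{1/8}\rceil$ and $\eta=\theta/\sqrt n$, and set
\[
\psi_a=(2a-1)f_j/\pi_a-\Delta f_j,\qquad P_a'=(1+\eta\psi_a)P_a .
\]
By \eqref{eq:cent}, $E[\psi_a(X(a))\mid Z]$ does not depend on $a$ and has mean zero. For large $n$, therefore, $P_0'$ and $P_1'$ are probability measures with a common marginal for $z$. Let $\mu=\min(P_0,P_1)$, which equals $P_0$ on $\{d=1\}$ and $P_1$ on $\{d=0\}$. Direct calculation gives
\[
\nu'\equiv(2d-1)(P_1'-P_0')=(1+\eta\psi_d)\,\nu+\eta\,\frac{(2d-1)f_j}{\pi_0\pi_1}\,\mu .
\]
The last term is nonnegative on $\{w=0\}$ and zero on $\{0<w<1/j\}$. On $\{w\ge1/j\}$ we have $\mu\le\bar P\le j\nu$, so this term is at most $O(\eta j^2)\nu=o(1)\nu$ in absolute value. Hence $\nu'\ge0$ for large $n$. If $f=0$ on $R$, then also $\nu'\ll\nu$.

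We define $Q_{n,\theta}$ from $(P_0',P_1')$ as in \cite{Kit}. Always takers have $(Y(1),Z)$ distributed according to the restriction of $P_0'$ to $\{d=1\}$, and $Y(0)=0$. Never takers have $(Y(0),Z)$ distributed according to the restriction of $P_1'$ to $\{d=0\}$, and $Y(1)=0$. The restrictions of $\nu'$ to $\{d=1\}$ and $\{d=0\}$ have the same marginal for $z$. We use them for the compliers' $(Y(1),Z)$ and $(Y(0),Z)$, with the two outcomes independent given $Z$. The masses of the three types sum to one, and $X(a)$ has distribution $P_a'$. For the finitely many $n$ that are not large enough, let $Q_{n,\theta}=Q$.

The densities $1+\eta\psi_a$ tend to one uniformly, so Assumption \ref{as:1} holds. The total variation distances are at most $\eta P_a|\psi_a|=O(n^{-1/2})$. Finally,
\[
(P_1'-P_0')r=\eta\int rf_j\,d\Pi ,
\]
which gives (b) by Lemma \ref{lem:geom}(a).

\underline{Step 3: Likelihood ratio.} The assignment mechanism cancels, so the likelihood ratio is $\prod_i(1+\eta\psi_{A_i}(X_i))$. Its logarithm is
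\[
\eta\sum_i\psi_{A_i}(X_i)-\frac{\eta^2}2\sum_i\psi_{A_i}(X_i)^2+O(n\eta^3j^3),
\]
and the remainder is $o(1)$. By $f_j\to f$ in $L^2$ and the law of large numbers within groups, $n^{-1}\sum_i\psi_{A_i}(X_i)^2$ tends in probability to $\int f^2d\Pi=1$.

Let $\Lambda_n$ denote \eqref{eq:G} with $1/\pi_a(s)$ in place of $n(s)/n_a(s)$. By \eqref{eq:cent}, $n^{-1/2}\sum_i\psi_{A_i}(X_i)=\Lambda_nf_j$. We have $E[(\Lambda_n(f_j-f))^2]=O(\|f_j-f\|^2)\to0$ and $\Lambda_nf=G_nf+o_p(1)$. This proves (a).

By Lemma \ref{lem:clt}, $G_nf\dto N(0,1)$, so the distributions of the data are contiguous. Assumption \ref{as:2}(b) therefore carries over from $Q$, and the sequence is local to $Q$. Step 2 then gives (c).
\end{proof}

We use Le Cam's third lemma in the following form \citep[Theorem 6.6]{vdV}. Suppose that statistics and likelihood ratios converge jointly to $(T,\ell)$ under the base distributions, with $E\ell=1$. Then, under the alternatives, the statistics converge to the distribution $B\mapsto E[\ell\,1_B(T)]$.

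\begin{lemma}\label{lem:oneside}
Let $\Ve>0$, and suppose that $\varsigma(2d-1)e\ge0$ $\bar P$-a.e.\ on $R$ for some $\varsigma\in\{-1,+1\}$. If $T_n$ is safe at $Q$, then the negative part of $\varsigma[\sqrt n(T_n-\beta)-G_ne/\gamma]$ is $o_p(1)$ under $Q$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:path} to $f=\varsigma e/\|e\|$, and let $\delta_n=\varsigma\sqrt n(T_n-\beta)/\sqrt{\Ve}$. By Lemma \ref{lem:geom}(b),
\[
\varsigma\sqrt n(\beta(Q_{n,\theta})-\beta)/\sqrt{\Ve}\to\theta .
\]
Safety along the constant sequence makes $\delta_n$ tight. Consider any subsequence along which $(\delta_n,G_nf)\dto(\delta,\xi)$ under $Q$. By Le Cam's third lemma, the limit under $Q_{n,\theta}$ is the distribution $\mathbb P_\theta$ of Lemma \ref{lem:rigid}. Safety and the portmanteau theorem for closed sets give $\mathbb P_\theta(|\delta-\theta|\le t)\ge\Psi(t,1)$ for all $\theta\ge0$ and $t>0$. Hence $\delta\ge\xi$ a.s. This holds for every subsequential limit, which proves the claim.
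\end{proof}

\subsection{Proofs of the results in Section \ref{sec:IR}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $f_j=r_n-v_j$ for $j=0,1$, and let $\Sigma_n=(\langle f_i,f_j\rangle_n)_{i,j}$.

\underline{Step 1: The fitted functions.} By Lemma \ref{lem:unif}(b), for $j\in\{0,+,-\}$,
\begin{equation}\label{eq:near}
\|r_n-v_j\|_n^2\le\inf_{v\in\cV_j}\|r_n-v\|_n^2+o_p(1).
\end{equation}
Each $\cV_j$ contains zero. Thus $\Sigma_n$ is tight and $\|f_0\|_n^2\le\|r_n\|_n^2+o_p(1)$. The set $\cV_\sigma$ is convex and contains $v_0$ and $v_1$. For each $\lambda\in(0,1]$, \eqref{eq:near} therefore gives
\[
\|f_1\|_n^2\le\|f_1+\lambda(f_0-f_1)\|_n^2+o_p(1).
\]
Letting $n\to\infty$ and then $\lambda\downarrow0$, we see that every subsequential limit $\Sigma$ of $\Sigma_n$ satisfies $\Sigma_{01}\ge\Sigma_{11}$ a.s.

\underline{Step 2: A representation of the error.} Let $h_n=\sigma\sqrt n\,\Delta_nv_1$, which is nonnegative by \eqref{eq:ineq}. We have $\Delta_nr_n=\Delta_nv_0=0$ and $\hat\Delta d=\gamma_n+o_p(1)$. With probability tending to one,
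\[
\sigma\sqrt n(\bi-\beta_n)=\max(\sigma G_nf_0,\ \sigma G_nf_1-h_n)/\hat\Delta d .
\]
Every subsequence has a further subsequence along which $\gamma_n$ tends to some $\bar\gamma>0$, $\Vs(Q_n)$ converges, and $(\Sigma_n,\sigma,h_n)$ converges in distribution, with $h_n$ regarded as an element of $[0,\infty]$. Apply Lemma \ref{lem:clt} with $\omega_n=(\sigma,h_n)$. By symmetry of the normal distribution,
\begin{equation}\label{eq:rep}
\sigma\sqrt n(\bi-\beta_n)\dto\max(\xi_0,\xi_1-h)/\bar\gamma,\qquad(\xi_0,\xi_1)\mid(\Sigma,h)\sim N(0,\Sigma).
\end{equation}
By Step 1, Lemma \ref{lem:gauss}(a) applies conditionally on $(\Sigma,h)$. The portmanteau theorem for open sets then gives
\begin{equation}\label{eq:dom}
\liminf_n\Pr(\sqrt n|\bi-\beta_n|\le t)\ge E\,\Psi(t,\Sigma_{00}/\bar\gamma^2).
\end{equation}

\underline{Step 3: Parts (a) and (b).} By Step 1, $\Sigma_{00}/\bar\gamma^2\le\lim_n\Vs(Q_n)$ a.s. The first claim in (a) thus follows from \eqref{eq:dom}. The second follows from $\sqrt n(\bs-\beta_n)=G_nr_n/\hat\Delta d$ and Lemma \ref{lem:clt}.

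Now let $(Q_n)$ be local to $Q$. Continuous functions of $z$ with compact support are dense among the functions $g$. Each of them is a uniform limit of elements of $\cV_0$ as $L\to\infty$. By \eqref{eq:near} and Lemma \ref{lem:unif}(c), $\|f_0\|_n^2\to\gamma^2\Ve$ in probability. Hence \eqref{eq:dom} gives (b).

\underline{Step 4: Recovery of $V_\pm$.} From here on we assume the conditions of (c). By Lemma \ref{lem:unif}(a) and the definition of a local sequence,
\[
\max_B\big|\Delta_\tr((2d-1)1_{B^+})-\nu(B^+)\big|=o_p(m^{-1/4}).
\]
With probability tending to one, $\hat R$ therefore contains every cell with $B^+\cap F=\emptyset$. By Assumption \ref{as:3}(b), it also contains no cell that meets $F$. On this event $\nu(\hat R)=\nu_n(\hat R)=0$. Consequently $h_n=0$, and every $\phi$ used in $\cV_\pm$ is binding under $Q$.

Conversely, by Assumption \ref{as:3}(a), every binding $\phi$ vanishes $\bar P$-a.e.\ on $F$. It is thus an $L^2$ limit of continuous elements of $\mathcal K$ with compact support in the open set $F^c$. Fix one such continuous function. For large $L$, its support lies within the grid, and each cell that meets its support has $B^+\cap F=\emptyset$. The step function that takes its value at the center of each cell is then allowed in $\cV_\pm$, and it converges to the continuous function uniformly. Approximating $g$ as in Step 3, we conclude that
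\begin{equation}\label{eq:rec}
\inf_{v\in\cV_\pm}\|r-v\|^2\to\gamma^2V_\pm\quad\text{in probability.}
\end{equation}

\underline{Step 5: Part (c).} By \eqref{eq:rec}, Lemma \ref{lem:unif}, and the choice of $\sigma$, we have $\|r-v_1\|^2\to\gamma^2V_*$ in probability. For every $\lambda\ge-1$, the function $v_1+\lambda(v_1-v_0)$ has the form $g+\sigma\phi$ with $\phi$ binding. Hence
\[
\|r-v_1-\lambda(v_1-v_0)\|^2\ge\gamma^2V_*=\|r-v_1\|^2+o_p(1).
\]
Small values of $\lambda$ of both signs give $\langle r-v_1,v_1-v_0\rangle=o_p(1)$. In \eqref{eq:rep} we therefore have $h=0$, $\Sigma_{00}=\gamma^2\Ve$, and $\Sigma_{01}=\Sigma_{11}=\gamma^2V_*$. This is \eqref{eq:limit}.

Given $N_1<0$, the limit is $N(0,V_*)$. Given $N_1>0$, its absolute value is distributed as that of a $N(0,\Ve)$ variable, by symmetry. This proves \eqref{eq:mix}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:CI}]
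We keep the notation of the previous proof, and first show that $\|f_1\|_n$ is bounded away from zero in probability. We treat $d=1$, as the other case is identical. By Lemma \ref{lem:unif}(a), $\nu_n(\hat R)=O_p(Jm^{-1/4})=o_p(1)$. Hold $v_1$ and $\hat R$ fixed, and take expectations over a new draw from $Q_n$. For some function $g'$ of $z$,
\[
\|f_1\|_n^2\ge E\big[(f_1(X(1))-P_{1,S}f_1)^2\big]\ge E\big[1_C1\{X(1)\notin\hat R\}(Y(1)-g'(Z))^2\big].
\]
Let $[\,\cdot\,]_M$ denote truncation to $[-M,M]$. The right side is at least
\[
E\big[1_C([Y(1)]_M-[g'(Z)]_M)^2\big]-4M^2\nu_n(\hat R).
\]
The square root of the first term is at least
\[
E[1_C\mathrm{Var}(Y(1)\mid C,Z)]^{1/2}-E[(Y(1)-[Y(1)]_M)^2]^{1/2}.
\]
By uniform integrability, this is bounded away from zero for a large fixed $M$. Every subsequential limit thus satisfies $\Sigma_{01}\ge\Sigma_{11}>0$, and hence $\Sigma_{00}\ge\Sigma_{11}$.

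By Lemma \ref{lem:unif}(b), $\hat V_j=\|f_j\|_n^2/\gamma_n^2+o_p(1)$. The event $\beta_n\in I_n$ is the event
\[
\Big|\max_{j=0,1}\ \sigma\sqrt n(\hat\beta_j-\beta_n)/\hat V_j^{1/2}\Big|\le q .
\]
Along the subsequences used for \eqref{eq:rep}, the maximum converges to $\max(\xi_0/\Sigma_{00}^{1/2},(\xi_1-h)/\Sigma_{11}^{1/2})$, which has no atoms. Lemma \ref{lem:gauss}(b), applied conditionally on $(\Sigma,h)$, gives both claims about coverage. The bounds on the length in (a) follow from $\sqrt n|I_n|\le2q\max_j\hat V_j^{1/2}$ and Steps 1 and 3 above.

In the setting of (b), let $U=(\xi_0-\xi_1)/\gamma$ and $\ell=q(\sqrt{\Ve}-\sqrt{V_*})$. Then
\[
\sqrt n|I_n|\dto2q\sqrt{V_*}+(U+\ell)^+-(U-\ell)^+=q(\sqrt{\Ve}+\sqrt{V_*})+[U]_\ell .
\]
The last term is symmetric and lies in $[-\ell,\ell]$, which completes the proof.
\end{proof}

\subsection{Proofs of the results in Section \ref{sec:bounds}}

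\begin{proof}[Proof of Theorem \ref{thm:iff}]
Lemma \ref{lem:geom}(b) shows that (ii) and (iii) are equivalent. If they fail, then $e=0$ a.e.\ on $R$, and Lemma \ref{lem:oneside} applies with both signs. Every safe estimator then satisfies $\sqrt n(T_n-\beta)=G_ne/\gamma+o_p(1)\dto N(0,\Ve)$. This proves the last claim and shows that (i) fails.

Now suppose that (ii) holds. By truncation and the approximation in Step 3 above, there are nonrandom $g_n^\pm\in\cV_0$ and nonrandom $\phi_n^\pm\in\mathcal K$, binding under $Q$ and bounded by $L$, such that $\|r-g_n^\pm\mp\phi_n^\pm\|^2\to\gamma^2V_\pm$. We choose versions with $(2d-1)\phi_n^\pm\ge0$ everywhere. Add $\phi_n^\pm/L$ to the list $b_1,\dots,b_J$, and run the procedure with
\[
\cV_\pm=\{g\pm\lambda\phi_n^\pm:\ g\in\cV_0,\ \lambda\in[0,1]\}.
\]
These are convex subsets of $\cU$ that contain $\cV_0$, and $\pm\Delta_n\ge0$ on them for every $Q_n$. Steps 1--3 of the proof of Theorem \ref{thm:main} use nothing else about $\cV_\pm$, so the estimator is safe at every distribution. Under $Q$, the conclusions of Step 4 hold by construction. Step 5 then gives \eqref{eq:mix}, and (i) follows.
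\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
Equation \eqref{eq:closed} follows from Lemma \ref{lem:geom}(a) and (c). Let $b=\sqrt{V_*}$ and $f=\varsigma e_\circ/\|e_\circ\|$. Since $f=0$ on $R$, Lemma \ref{lem:path} provides support-preserving sequences $(Q_{n,\theta})$ with
\[
\varsigma\sqrt n(\beta(Q_{n,\theta})-\beta)\to b\theta,\qquad\theta\ge0 .
\]
Take a subsequence along which, under $Q$,
\[
\big(\varsigma\sqrt n(T_n-\beta),\ G_nf,\ \varsigma G_n(e-e_\circ)/\gamma\big)\dto(T,\xi,U).
\]
By Lemmas \ref{lem:clt} and \ref{lem:geom}, $\xi\sim N(0,1)$ and $U\sim N(0,\Ve-V_*)$ are independent. By Lemma \ref{lem:oneside}, $T\ge b\xi+U$. Therefore $\zeta\equiv T-b\xi$ satisfies $|\zeta|\ge U^+$.

By Le Cam's third lemma, the limit $\mathbb P_\theta$ under $Q_{n,\theta}$ has $\xi\sim N(\theta,1)$, while the conditional distribution of $(\zeta,U)$ given $\xi$ does not depend on $\theta$. By the portmanteau theorem, the infimum in the statement is at most
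\[
\inf_{\theta\ge0}\mathbb P_\theta\big(|b(\xi-\theta)+\zeta|\le t\big).
\]
We bound this infimum by an average over $\theta\in[0,M]$. Let $H(u)=\Pr(|bN_0+u|\le t)$, which is even and nonincreasing in $|u|$. For $\theta\in[0,M]$, the $\mathbb P_\theta$-probability that $\xi\notin[-\sqrt M,M+\sqrt M]$ is at most $2\Phi(-\sqrt M)$. On the complementary event we use Fubini's theorem and extend the integral over $\theta$ to the real line. This gives
\begin{align*}
\frac1M\int_0^M\mathbb P_\theta\big(|b(\xi-\theta)+\zeta|\le t\big)\,d\theta
&\le2\Phi(-\sqrt M)+\frac1M\int_{-\sqrt M}^{M+\sqrt M}E[H(\zeta)\mid\xi=x]\,dx\\
&\le2\Phi(-\sqrt M)+(1+2/\sqrt M)\,E\,H(U^+),
\end{align*}
where the last step uses $|\zeta|\ge U^+$ and the independence of $U$ and $\xi$. Finally, let $M\to\infty$ and note that
\[
E\,H(U^+)=\tfrac12H(0)+\tfrac12E\,H(U)=\tfrac12\Psi(t,V_*)+\tfrac12\Psi(t,\Ve).\qedhere
\]
\end{proof}

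\end{document}
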